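# Keep Your Recall: Gradient-Penalized Adversarial Finetuning of Flow Maps in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial losses are widely believed to buy sample quality with diversity. Yet Align Your Flow (AYF) finetunes a flow map against a relativistic discriminator with $R_1$ and $R_2$ gradient penalties and loses almost no recall. We study this in an idealized model: data and initial samples have smooth positive densities on a torus, losses are population losses, both networks are unrestricted functions, and the discriminator minimizes its penalized loss.

When the generator loss is linear in the discriminator output, we prove that **every point of the precision–recall curve is nondecreasing**, in every dimension and for every mix of the two penalties. In this case we also give a dimension-free convergence bound in terms of a Poincaré constant and the initial precision, and we compute the whole curve exactly for a linear critic. For AYF's own softplus generator loss, we prove that worst-case coverage of the data never decreases, and we bound how far the recall curve can shift. The placement of the penalty matters: for a linear critic in dimension at least two, monotonicity fails if the penalty's weight at equilibrium is not proportional to the data density.

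The guarantees hold as long as a regular solution exists. We prove short-time existence for all these $R_1$/$R_2$ models. For the linear generator loss we prove existence for all time, if only one penalty is used or an arbitrarily small distribution-matching term is added.

## 1 Introduction

Flow maps turn a slow diffusion sampler into a generator that needs one or a few steps [1, 2, 3]. Strong distilled models often include an adversarial loss [3, 4, 5, 6], and whether distilled models still cover their target distribution is an active concern [7]. Sabour, Fidler and Kreis [1] report a favorable outcome. On ImageNet 64×64, adversarial finetuning lowers their one-step FID from 2.98 to 1.32 while one-step recall stays at 0.65. This raises a basic question: does the adversarial objective itself exchange recall for precision?

Without regularization, the optimal discriminator is a function of the density ratio, and generator training is a nonlinear diffusion toward the data [15]. But AYF penalizes the discriminator's gradient on real samples ($R_1$) and on generated samples ($R_2$). The optimal discriminator then solves a nonlocal equation, and its gradient can push a sample toward a region that is already overrepresented. For penalized logistic losses, the convergence theorems we know of are local [10, 11].

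We show that these two penalties have a special structure. The flux of generated mass equals the flux in the discriminator's optimality equation, times a function of the density ratio alone. That factor is constant on the level sets that define the precision–recall curve. The discriminator's equation therefore determines the net mass crossing each level set, and this mass always has the favorable sign.

**Contributions.** All results concern the function-space model of Sec. 3.1.

*(i)* For a linear generator loss, the whole precision–recall curve is nondecreasing. An inexact discriminator can lower it by at most a multiple of its accumulated optimality residual (Theorem 3.3).

*(ii)* For the same generator loss, solutions that exist for all time converge from every smooth positive initialization. With a linear critic, the curve has a closed form (Theorems 3.4 and 3.5).

*(iii)* For AYF's own pair of losses, a family of coverage divergences is nonincreasing and no mode is dropped (Theorem 3.6).

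*(iv)* Stationary points of AYF's stop-gradient objective plus a time-conditioned adversarial loss follow the same dynamics (Proposition 3.1).

*(v)* For a linear critic in dimension at least two, penalties not proportional to the data density at equilibrium can reduce coverage (Proposition 3.7).

## 2 Background

Samples lie on a flat torus $\mathbb T^d$ of any size. The data density $p$ and the initial sample density $q$ are smooth and positive. We write $\nu$ for the current sample density, $r=\nu/p$ for the density ratio, and $\sigma$ for the sigmoid.

**Flow Maps.** A flow map $\mathbf f(x_t,t,s)$ sends a point on a teacher trajectory at time $t$ to its position at time $s$. Noise is at $t=1$ and samples are at $t=0$. AYF's Eulerian objective, AYF-EMD, pairs $\mathbf f$ with a stop-gradient copy of its derivative along the trajectory. For $t>s$, its functional gradient is a positive multiple of $\mathrm d\mathbf f/\mathrm dt$ [1, Theorem 3.2].

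**Adversarial Finetuning.** We orient the discriminator $D$ to be large on real samples. It minimizes

$$
\iint \varphi\big(D(y)-D(x)\big)\,p(x)\nu(y)\,\mathrm dx\,\mathrm dy+\frac12\int w\,|\nabla D|^2,
\qquad w=\beta_1p+\beta_2\nu. \tag{1}
$$

Here $\beta_1,\beta_2\ge0$ are the $R_1$ and $R_2$ weights, and $\beta=\beta_1+\beta_2>0$. We consider the *relativistic discriminator* $\varphi=\operatorname{softplus}$ [8], which AYF uses with $\beta_1=\beta_2$, and the *linear critic* $\varphi(u)=u$ [16]. The minimizer is unique up to a constant and satisfies

$$
-\operatorname{div}(w\nabla D)=S,\qquad S:=p\,a(D)-\nu\,b(D), \tag{2}
$$

where $a(u)=\mathbb E_\nu\varphi'(D-u)$ and $b(u)=\mathbb E_p\varphi'(u-D)$. Both functions are bounded, continuous and nonnegative. The function $a$ is nonincreasing and $b$ is nondecreasing.

The generator's loss pushes a sample $y$ along $g(D)\nabla D$. There are two cases:

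- The *linear generator loss* $-D(y)$, used for example in [4], gives $g\equiv1$.
- AYF's *softplus generator loss* $\mathbb E_{x\sim p}\operatorname{softplus}(D(x)-D(y))$, paired with the relativistic discriminator, gives $g=1-b$.

**Precision and Recall.** The precision–recall curve [13, 14] is indexed by $\lambda>0$:

$$
\operatorname{Pre}_\lambda(\nu)=\int\min(\lambda p,\nu),\qquad
\operatorname{Rec}_\lambda(\nu)=\int\min(p,\nu/\lambda)=\frac{\operatorname{Pre}_\lambda(\nu)}{\lambda}.
$$

Small $\lambda$ detects missing modes, and large $\lambda$ detects unrealistic samples. We have $1-\operatorname{Pre}_\lambda=\mathbb E_p(r-\lambda)_+$. At $\lambda=1$ this is the total variation distance $\operatorname{TV}(\nu,p)$.

## 3 Adversarial Finetuning in Function Space

Sec. 3.1 defines the dynamics and connects them to flow maps. Secs. 3.2 and 3.3 treat the linear generator loss, and Sec. 3.4 treats AYF's softplus loss. Sec. 3.5 examines other penalties.

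### 3.1 The Stop-Gradient Turns Equilibria into a Flow

Our object is the *finetuning flow*

$$
\partial_\tau\nu=-\operatorname{div}\big(\nu\,g(D)\nabla D\big)+\varepsilon\operatorname{div}(p\nabla r),\qquad \nu_0=q, \tag{3}
$$

where $D$ solves (2) at each time. The purely adversarial case is $\varepsilon=0$. Taking $\varepsilon>0$ adds the distribution-matching velocity $\varepsilon\nabla\log(p/\nu)$. None of our bounds depends on $\varepsilon\geq 0$.

A *solution* on $[0,T]$ is a weak solution with $r$ bounded between positive constants, $r\in L^2(0,T;H^1)$ and $\partial_\tau r\in L^2(0,T;H^{-1})$.

With $\varepsilon=0$, Eq. (3) describes gradient descent on the adversarial loss alone, started from a pretrained generator with law $q$. It also describes the equilibrium reached when AYF-EMD is kept in the objective.

To see this, let $x_t$ follow the teacher's trajectories, with $x_0\sim q$, and consider $\mathbf f(x_t,t,0)$. Give AYF-EMD a continuous weight $\omega(t)>0$ on $[0,1]$. Give the adversarial loss a continuous weight $\kappa(t)\ge0$ that is positive exactly on a window $(t_0,1]$, and let the discriminator $D_t$ depend on $t$. Call $(\mathbf f,D)$ *stationary* if the generator's functional gradient vanishes and each $D_t$ minimizes (1) for the law of $\mathbf f(x_t,t,0)$.

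**Proposition 3.1** (Proof in Appendix). *Let $(\mathbf f,D)$ be a smooth stationary pair with $\mathbf f(x,0,0)=x$, whose output densities are positive and smooth in space and time. Then $\mathbf f(x_t,t,0)$ has law $\nu_{\tau(t)}$, where $\nu$ solves (3) with $\varepsilon=0$ and $\tau(t)=\int_0^t\kappa/\omega$.*

The one-step generator thus has law $\nu_{\tau(1)}$, however narrow the window is. AYF applies its adversarial loss at $t=1$ alone, and the window is our idealization of that choice.

**Theorem 3.2** (Proof in Appendix). *For $\varepsilon=0$ and each pair of losses in Sec. 2, Eq. (3) has a $C^1$ solution for a positive time. For the linear generator loss, a solution exists for all time if $\varepsilon>0$, or if $\varepsilon=0$ and one of $\beta_1,\beta_2$ is zero.*

### 3.2 A Linear Generator Loss Never Trades Recall for Precision

**Theorem 3.3** (Proof in Appendix). *Let $g\equiv1$. Along every solution of (3), both $\operatorname{Pre}_\lambda(\nu_\tau)$ and $\operatorname{Rec}_\lambda(\nu_\tau)$ are nondecreasing for every $\lambda>0$. Hence $\mathbb E_pF(r_\tau)$ is nonincreasing for every convex $F$ on $(0,\infty)$, and $r_\tau$ stays in the range of $q/p$.*

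*More generally, suppose that $D\in L^2(0,T;H^1)$ only satisfies $-\operatorname{div}(w\nabla D)=S+e$, with an integrable residual $e$. Then for $\tau_1\le\tau_2$,*

$$
\operatorname{Rec}_\lambda(\nu_{\tau_2})\ \ge\ \operatorname{Rec}_\lambda(\nu_{\tau_1})-\frac{1}{\beta_1+\beta_2\lambda}\int_{\tau_1}^{\tau_2}\|e_\tau\|_{L^1}\,\mathrm d\tau .
$$

In particular, with an exact discriminator, both KL divergences, total variation and all other $f$-divergences are nonincreasing at once. The theorem requires neither log-concavity nor closeness of $q$ to $p$.

The proof uses only the listed properties of $a$ and $b$. It therefore also covers the classical logistic discriminator, where $a(u)=\sigma(-u)$ and $b(u)=\sigma(u)$.

### 3.3 How Fast the Curve Improves

For the relativistic discriminator, the time needed to repair errors within modes does not depend on the distances between modes.

**Theorem 3.4** (Proof in Appendix). *Use the relativistic discriminator and $g\equiv1$. Let $p=\sum_i\pi_ip_i$ be a finite mixture whose components satisfy $\operatorname{Var}_{p_i}u\le C_P\,\mathbb E_{p_i}|\nabla u|^2$ for all $u\in H^1$. Put $\beta_*=\beta_1+\beta_2\min(q/p)$. For $\rho\ge1$ and $0<\delta\le1$, set*

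$$
T=\frac{24\,\beta\rho}{\delta^2}\left(\log\frac{4\rho}{\delta}+\frac{\rho\,C_P}{\beta_*}\right).
$$

*For every solution on $[0,T]$, there are a time $\tau\le T$ and mixture weights $\pi_i'$ such that*

$$
\operatorname{TV}\Big(\nu_\tau,\sum_i\pi_i'p_i\Big)\le 1-\operatorname{Pre}_\rho(q)+\delta .
$$

*With a single component, this bounds $\operatorname{TV}(\nu_\tau,p)$ at all later times too. In particular, every solution defined for all time converges to $p$ in total variation.*

For the linear critic, the geometry of the data disappears altogether. Define

$$
\theta(r)=\frac{r}{\beta_1+\beta_2r},\qquad\text{so that}\qquad \nu=\theta(r)\,w. \tag{4}
$$

**Theorem 3.5** (Proof in Appendix). *Use the linear critic, $g\equiv1$ and $\varepsilon=0$. Let $\dot\lambda_\tau=\theta(\lambda_\tau)(1-\lambda_\tau)$ with $\lambda_0>0$. Every solution satisfies*

$$
1-\operatorname{Pre}_{\lambda_\tau}(\nu_\tau)=\exp\Big(-\int_0^\tau\theta(\lambda_u)\,\mathrm du\Big)\,\big(1-\operatorname{Pre}_{\lambda_0}(q)\big).
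$$

*In particular, $\operatorname{TV}(\nu_\tau,p)=e^{-\tau/\beta}\operatorname{TV}(q,p)$.*

Given the penalty weights, the initial curve thus determines every later curve.

### 3.4 AYF's Softplus Loss Protects Coverage

With AYF's generator loss, the factor $g(D)$ varies along level sets of $r$, and the proof of Theorem 3.3 does not apply. However, the extra term has a favorable sign for quantities that measure missing mass.

**Theorem 3.6** (Proof in Appendix). *Use the relativistic discriminator and the softplus generator loss. Every solution of (3) has the following properties.*

*(a) For every real $j\ge4$, the quantity*

$$
\frac{\beta_1}{j+1}\,\mathbb E_p\Big(\frac p{\nu_\tau}\Big)^{j}+\frac{\beta_2}{j-1}\,\mathbb E_p\Big(\frac p{\nu_\tau}\Big)^{j-1}
$$

*is nonincreasing.*

*(b) If $q\ge\lambda p$, then $\nu_\tau\ge\lambda p$ at all times.*

*(c) If $\beta_1>0$, then for every $\lambda>0$,*

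$$
\operatorname{Rec}_{\lambda'}(\nu_\tau)\ge\operatorname{Rec}_{\lambda}(q),\qquad\text{where}\quad \frac1{\lambda'}=\frac1\lambda+\frac{\tau}{4\beta_1}.
$$

Part (b) rules out mode dropping at every spatial scale. Part (c) remains informative when $q$ nearly misses some of the data. Its relative change in $\lambda$ vanishes as $\lambda\to0$, which is the end of the curve that measures diversity.

### 3.5 The Penalty Must Follow the Data

Smoothing the discriminator is not enough to obtain these guarantees. Replace $w$ in (1) by another smooth positive weight $W(\nu)$. Assume that $W(\nu)\to W(p)$ in $C^2$ whenever $\nu\to p$ smoothly.

**Proposition 3.7** (Proof in Appendix). *Let $d\ge2$, and use the linear critic, $g\equiv1$ and $\varepsilon=0$. Suppose that $W(p)$ is not a constant multiple of $p$. Then there is a smooth probability density $\chi$ with the following property. For all small $\delta>0$, along any $C^1$ solution started at $q=(1-\delta)p+\delta\chi$, the value $\operatorname{Rec}_{1-\delta}$ immediately falls below its initial value $1$.*

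With such a penalty, removing a small spurious cluster reduces coverage next to it. Every mix of $R_1$ and $R_2$ has $W(p)=\beta p$.

## 4 Related Work

**Gradient Penalties.** Zero-centered penalties go back to Roth et al. [9] and Mescheder et al. [10]. Local convergence near equilibrium is proved in [10], and for the relativistic loss in [11]. Those results allow parametric networks and simultaneous updates. Ours assume a function-space model and hold far from equilibrium. Sun et al. [12] study the landscape of the unpenalized relativistic loss.

**Adversarial Training as a Flow.** Huang and Zhang [15] prove global convergence for the unpenalized logistic discriminator. The two extreme cases of our linear critic are known flows:

- With $R_2$ alone, it is Sobolev descent [17], which follows Moser's interpolation [19].
- With $R_1$ alone, it is the Laplacian-adjusted flow of Chewi et al. [18], who prove exponential KL decay at a rate independent of the Poincaré constant.

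Explicit density evolution along characteristics is also familiar for Newtonian interactions [20]. Theorem 3.5 treats every mix of the penalties and gives the full curve. We know of no earlier counterpart of Theorems 3.3, 3.4 or 3.6 for penalized logistic discriminators.

**Comparison Principles.** We borrow two PDE tools. The functions $(r-\lambda)_+$ are Kružkov's entropies [22], and testing an elliptic equation with monotone functions of its solution follows Brezis and Strauss [23]. The factorization (4) parallels the fractional-flow form of two-phase flow in porous media [24]. Jacobs, Kim and Tong [21] prove a related $L^1$ contraction for transport proximal steps with local energies.

**Flow Map Training.** Function-space stop-gradient dynamics are analyzed in [25, 26]. Hwang et al. [27] use Wasserstein gradient flows for reward finetuning of one-step generators.

## 5 Conclusions

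In function space, an optimal discriminator with $R_1$ and $R_2$ penalties does not force a choice between precision and recall. With a linear generator loss, no point of the curve ever worsens. With AYF's softplus loss, worst-case coverage is preserved and the recall curve can shift only by a controlled amount. Violations of these guarantees in practice must come from features outside the model, such as finite data, limited networks or a lagging discriminator. Theorem 3.3 bounds the effect of discriminator error, and a similar bound for parametric generators is a natural next step.

# Appendix

## A Limitations

We do not analyze finite samples, parametric generators or discrete gradient steps. Proposition 3.1 differs from AYF's algorithm in three ways:

- It uses a time-conditioned discriminator on a window of starting times.
- It draws inputs from the teacher's marginals.
- It omits tangent normalization and the warmup clamp.

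Our precision and recall are the population quantities of [13], rather than the feature-space estimates reported in [1].

Two mathematical questions remain open. For the softplus generator loss, we do not prove whole-curve monotonicity, convergence or all-time existence. For the linear generator loss with both penalties and $\varepsilon=0$, the transport equation is nonlinear in $r$ and may form shocks, so we prove only short-time existence.

## B Proofs and Derivations

### B.1 Two Lemmas

The weak form of (2) is $\int w\nabla D\cdot\nabla\zeta=\int S\zeta$ for bounded $\zeta\in H^1$. Taking $\zeta=1$ gives $\int S=0$.

**Lemma B.1** (Sign of the flux). *Let $\{r>\lambda\}\subseteq A\subseteq\{r\ge\lambda\}$. If (2) holds, then $\int_AS\le0$. If it holds with residual $e$, then $\int_A(S+e)\le\|e\|_{L^1}$.*

*Proof.* The function $a-\lambda b$ is continuous and nonincreasing. Hence

$$
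B:=\{a(D)-\lambda b(D)>0\}=\{D<c\}
$$

for some $c\in[-\infty,\infty]$. We first show that $\int_B(S+e)\le0$. If $c$ is infinite, this integral is zero. Otherwise, test the equation with $\zeta_n=\min\{1,n(c-D)_+\}$. Since $\zeta_n$ is a nonincreasing function of $D$,

$$
\int(S+e)\zeta_n=\int w\nabla D\cdot\nabla\zeta_n\le0 .
$$

Letting $n\to\infty$ proves the claim.

Now use $S=p\,(a(D)-r\,b(D))$ and $b\ge0$. On $A\setminus B$ we have $r\ge\lambda$, so $S\le0$. On $B\setminus A$ we have $r\le\lambda$, so $S\ge0$. Thus $\int_AS\le\int_BS$, and

$$
\int_A(S+e)\le\int_Ae-\int_Be\le\|e\|_{L^1}.\qquad\square
$$

**Lemma B.2** (Evolution of divergences). *Let $F$ be convex with locally Lipschitz derivative, and let $h$ be any antiderivative of $-\theta F''$. Along a solution, for almost every $\tau$,*

$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb E_pF(r)
=-\int h(r)g(D)S+\int h(r)g'(D)\,w|\nabla D|^2-\varepsilon\int pF''(r)|\nabla r|^2. \tag{5}
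$$

*With a residual, $S$ is replaced by $S+e$.*

*Proof.* The regularity in the definition of a solution allows us to test (3) with $F'(r)$. The diffusion term gives the last term of (5). By (4), the transport term gives

$$
\int F''(r)\,\theta(r)\,g(D)\,\nabla r\cdot w\nabla D=-\int g(D)\,\nabla h(r)\cdot w\nabla D .
$$

Write $g(D)\nabla h(r)=\nabla[h(r)g(D)]-h(r)g'(D)\nabla D$, and apply the weak form of (2) with $\zeta=h(r)g(D)$. $\square$

### B.2 Proof of Proposition 3.1

Put $Y_t=\mathbf f(x_t,t,0)$. Because of the stop-gradient, the generator's functional gradient is

$$
\omega(t)\,\dot Y_t-\kappa(t)\,g(D_t(Y_t))\,\nabla D_t(Y_t).
$$

It vanishes by stationarity. So $Y_t=Y_0\sim q$ for $t\le t_0$.

On $(t_0,1]$, the function $\tau(t)$ is strictly increasing, and $\mathrm dY/\mathrm d\tau=g(D)\nabla D(Y)$. The law of $Y$ therefore satisfies the continuity equation (3) with $\varepsilon=0$. Optimality of $D_t$ gives (2). $\square$

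### B.3 Proof of Theorem 3.3

Let $E(\tau,\lambda)=\mathbb E_p(r_\tau-\lambda)_+$. This is jointly continuous, since $r\in C([0,T];L^2)$.

For a smooth $\eta\ge0$ with compact support in $(0,\infty)$, apply Lemma B.2 with

$$
F(r)=\int(r-\lambda)_+\,\eta(\lambda)\,\mathrm d\lambda,\qquad h(r)=-\int_0^r\theta\eta .
$$

Since $g\equiv1$, Fubini's theorem gives

$$
\frac{\mathrm d}{\mathrm d\tau}\int E(\tau,\lambda)\eta(\lambda)\,\mathrm d\lambda
\le\int\theta(\lambda)\eta(\lambda)\Big(\int_{\{r>\lambda\}}(S+e)\Big)\mathrm d\lambda, \tag{6}
$$

with equality when $\varepsilon=0$. By Lemma B.1, the inner integral is at most $\|e\|_{L^1}$. Integrate in time and let $\eta$ concentrate at $\lambda$:

$$
E(\tau_2,\lambda)\le E(\tau_1,\lambda)+\theta(\lambda)\int_{\tau_1}^{\tau_2}\|e_\tau\|_{L^1}\,\mathrm d\tau .
$$

Since $\operatorname{Rec}_\lambda=(1-E)/\lambda$, this is the stated inequality.

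Now let $e=0$. On a compact subinterval of $(0,\infty)$, a convex function is an affine function plus a nonnegative mixture of the functions $(r-\lambda)_+$. Together with $\mathbb E_pr=1$, this shows that $\mathbb E_pF(r)$ is nonincreasing. Taking $F$ to be the distance to $[\min q/p,\max q/p]$ shows that $r$ stays in this interval. $\square$

### B.4 Proof of Theorem 3.4

For the relativistic discriminator, $a,b\in(0,1)$. Define

$$
R(u)=\frac{a(u)}{b(u)},\qquad\text{so that}\qquad S=p\,b(D)\,\big(R(D)-r\big). \tag{7}
$$

From $\sigma'(x)=\sigma(x)\sigma(-x)$ we obtain

$$
0\le-a'\le a,\qquad 0\le b'\le\min(b,1-b),\qquad 0\le-R'\le2R. \tag{8}
$$

**Dissipation.** Put $\bar r=\min(r,\rho)$ and $\bar R=\min(R(D),\rho)$. Choose $F$ with $F(1)=F'(1)=0$ and $F''=\mathbf 1_{\{r<\rho\}}/\theta$. We may take $h(r)=-\bar r$, so Lemma B.2 gives

$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb E_pF(r)\le-\mathcal D,\qquad
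\mathcal D:=-\int\bar rS=\int(\bar R-\bar r)S-\int\bar RS .
$$

By (7), the first term of $\mathcal D$ is at least $\mathbb E_p[b(D)(\bar R-\bar r)^2]$.

For the second term, test (2) with $\bar R$. By (8), $\bar R$ is a nonincreasing function of $D$ with slope at most $2\rho$ in absolute value. Theorem 3.3 also gives $w\ge\beta_*p$. Therefore

$$
\mathcal D\ \ge\ \mathbb E_p\big[b(D)(\bar R-\bar r)^2\big]+\frac{\beta_*}{2\rho}\,\mathbb E_p|\nabla\bar R|^2. \tag{9}
$$

**A time with small dissipation.** We have $0\le F\le\beta$ on $(0,1]$ and $0\le F(r)\le\beta(\rho-1)r$ for $r\ge1$. So $0\le\mathbb E_pF(r)\le\beta\rho$, and at some time $\tau\le T$ we have $\mathcal D\le\beta\rho/T$. Fix this time.

**From dissipation to distance.** Since $b(u)\ge\frac12p(D\le u)$, we have $p(b(D)\le z)\le2z$ for every $z>0$. Take $z=\delta/(4\rho)$ and $L=\log(1/z)\ge1$. Integrating this tail bound gives

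$$
\mathbb E_p\big[b(D)^{-1};\,b(D)>z\big]\le1+2L .
$$

Split according to whether $b(D)\le z$, and use Cauchy–Schwarz and (9):

$$
\mathbb E_p|\bar r-\bar R|\le\frac\delta2+\sqrt{(1+2L)\mathcal D}.
$$

Let $c_i=\mathbb E_{p_i}\bar R>0$. The Poincaré inequalities and (9) give

$$
\sum_i\pi_i\,\mathbb E_{p_i}|\bar R-c_i|\le\sqrt{2\rho C_P\mathcal D/\beta_*}.
$$

The two square roots sum to at most $\sqrt{6\mathcal D(L+\rho C_P/\beta_*)}\le\delta/2$. Hence, using Theorem 3.3 in the last step,

$$
\Big\|\nu_\tau-\sum_i\pi_ic_ip_i\Big\|_{L^1}\le\mathbb E_p(r_\tau-\rho)_++\delta\le1-\operatorname{Pre}_\rho(q)+\delta .
$$

Normalizing the weights $\pi_ic_i$ at most doubles the $L^1$ distance. This proves the total variation bound.

With one component, the mixture is $p$, and $\operatorname{TV}(\nu_\tau,p)$ is nonincreasing. A smooth positive density on the torus has a finite Poincaré constant. Taking $\rho=\max q/p$ and $\delta\to0$ proves convergence. $\square$

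### B.5 Proof of Theorem 3.5

Here $S=p-\nu$, and (6) is an equality. With $A=\{r>\lambda\}$, it says that

$$
\partial_\tau E=\theta(\lambda)\big(p(A)-\nu(A)\big)
$$

in the sense of distributions. Also $\partial_\lambda E=-p(A)$ and $E=\nu(A)-\lambda p(A)$. So $E$ is locally Lipschitz and satisfies, almost everywhere,

$$
\partial_\tau E+\theta(\lambda)(1-\lambda)\,\partial_\lambda E=-\theta(\lambda)E .
$$

The map $(\tau,\lambda_0)\mapsto(\tau,\lambda_\tau)$ is a smooth change of variables onto its image. Integrating along its curves gives the formula for almost every $\lambda_0$. Continuity extends it to every $\lambda_0$.

Finally, $\lambda_\tau\equiv1$ is one such curve, and $\theta(1)=1/\beta$. $\square$

### B.6 Proof of Theorem 3.6

We keep the notation (7). Now $g=1-b$, so $g'\le0$. The main step is a constraint that the discriminator's optimality imposes on $a$ and $b$.

**Lemma B.3.** *The function $u\mapsto g(u)R(u)^{-4}$ is nondecreasing.*

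*Proof.* Its logarithmic derivative is

$$
-\frac{b'}{g}+\frac{4b'}{b}-\frac{4a'}{a}.
$$

The last two terms are nonnegative, so it suffices for one of them to dominate the first.

*Case 1: $b(u)\le4/5$.* Then $g\ge b/4$, so $4b'/b\ge b'/g$.

*Case 2: $b(u)>4/5$.* Test (2) with $\min\{1,n(D-u)_+\}$ and let $n\to\infty$. This gives $\int_{\{D>u\}}S\ge0$. By the monotonicity of $a$ and $b$,

$$
b(u)\,\nu(D>u)\le a(u)\,p(D>u)\le2a(u)g(u).
$$

The last step uses $g(u)=\mathbb E_p\sigma(D-u)\ge\frac12p(D>u)$. Since $g/b<1/4$, we obtain $\nu(D>u)\le a(u)/2$. Therefore

$$
-a'(u)=\mathbb E_\nu\big[\sigma(D-u)\sigma(u-D)\big]
\ge\tfrac12\,\mathbb E_\nu\big[\sigma(D-u);D\le u\big]
\ge\tfrac12\big(a(u)-\nu(D>u)\big)\ge\tfrac14a(u).
$$

By (8), $-4a'/a\ge1\ge b'/g$. $\square$

**Part (a).** Let $F(r)=\frac{\beta_1}{j+1}r^{-j}+\frac{\beta_2}{j-1}r^{1-j}$. Then $\theta F''=jr^{-j-1}$, so we may take $h(r)=r^{-j}$. Since $h\ge0$ and $g'\le0$, the last two terms of (5) are nonpositive.

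Put $\psi=gR^{-j}$. It is nondecreasing by Lemma B.3 and the monotonicity of $R$. The function $D$ is bounded, because (2) is uniformly elliptic with bounded right-hand side [28, Chapter 8]. So $\psi(D)$ is an admissible test function. By (7) and (2),

$$
\int r^{-j}g(D)S=\int p\,g(D)b(D)\,\big(R(D)-r\big)\big(r^{-j}-R(D)^{-j}\big)+\int\psi'(D)\,w|\nabla D|^2 .
$$

Both integrands are nonnegative. Thus the first term of (5) is also nonpositive.

**Part (b).** Take $j$-th roots in (a) and let $j\to\infty$. This shows that $\operatorname{ess\,sup}p/\nu_\tau$ is nonincreasing.

**Part (c).** For $\eta$ as in Sec. B.3, take

$$
F(r)=\int(\lambda-r)_+\,\eta(\lambda)\,\mathrm d\lambda,\qquad h(r)=\int_r^\infty\theta\eta\ \ge0 .
$$

Since $-gS\le gb\,\nu\le\nu/4$, Lemma B.2 gives

$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb E_pF(r)\le\frac14\int\theta(\lambda)\eta(\lambda)\,\nu(r<\lambda)\,\mathrm d\lambda .
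$$

Let $N(\tau,\lambda)=1-\operatorname{Rec}_\lambda(\nu_\tau)=\mathbb E_p(1-r/\lambda)_+$. Then $\mathbb E_pF(r)=\int\lambda N\eta\,\mathrm d\lambda$ and $\nu(r<\lambda)=\lambda^2\partial_\lambda N\geq 0$. Hence, in the sense of distributions,

$$
\partial_\tau N\le\frac{\lambda\theta(\lambda)}4\,\partial_\lambda N\le\frac{\lambda^2}{4\beta_1}\,\partial_\lambda N .
$$

In the variable $\mu=1/\lambda$, this reads $\partial_\tau N+(4\beta_1)^{-1}\partial_\mu N\le0$. Since $N$ is continuous, it is nonincreasing along each line $\mu=\mu_0+\tau/(4\beta_1)$. $\square$

### B.7 Proof of Proposition 3.7

Let $w_0=W(p)$ and $m=p/w_0$. Choose $y_0$ with $\nabla m(y_0)\ne0$. For a probability measure $\chi$, let $D_0$ solve $-\operatorname{div}(w_0\nabla D_0)=p-\chi$, and put $J=w_0\nabla D_0$.

First let $\chi$ be a point mass at $y'$. The standard singularity of the Green's function for smooth coefficients gives

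$$
J(y_0)=\frac{y_0-y'}{|\mathbb S^{d-1}|\,|y_0-y'|^d}+o\big(|y_0-y'|^{1-d}\big)\qquad\text{as }y'\to y_0 .
$$

Take $y'=y_0-\ell\,\nabla m(y_0)$ with $\ell>0$ small. Since $d\ge2$, we can arrange that

$$
\nabla m\cdot J>mp\quad\text{at }y_0. \tag{10}
$$

The Green's function is smooth off the diagonal. So (10) persists when the point mass is replaced by a narrow smooth density $\chi$ that vanishes near $y_0$.

For $q=(1-\delta)p+\delta\chi$, the critic solves $-\operatorname{div}(W(q)\nabla D)=\delta(p-\chi)$. Schauder estimates give $D/\delta\to D_0$ in $C^2$, up to constants, as $\delta\to0$. Near $y_0$ we have $q=(1-\delta)p$ and $\operatorname{div}J=-p$. Thus, at $\tau=0$,

$$
\partial_\tau\nu(y_0)=-\delta\operatorname{div}(mJ)(y_0)+o(\delta)=\delta\,(mp-\nabla m\cdot J)(y_0)+o(\delta)<0 .
$$

Initially $r\ge1-\delta$ everywhere, with equality at $y_0$. For small $\tau>0$ we therefore have $r<1-\delta$ on an open set, so $\operatorname{Rec}_{1-\delta}<1$. $\square$

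### B.8 Proof of Theorem 3.2

**The discriminator.** Let $r$ be measurable with values in a fixed compact subinterval of $(0,\infty)$. We do not require $\nu=pr$ to have mass one. The functional (1) is strictly convex and coercive on mean-zero $H^1$ functions, so it has a unique minimizer $D[r]$. Both $\|S\|_\infty$ and $\|D[r]\|_{H^1}$ are uniformly bounded.

Subtract the equations for $D=D[r]$ and $\tilde D=D[\tilde r]$, and test with $D-\tilde D$. Convexity of $\varphi$ and boundedness of $\varphi'$ give

$$
\|D-\tilde D\|_{H^1}\le C\big(\|(r-\tilde r)\nabla D\|_{L^2}+\|r-\tilde r\|_{L^2}\big). \tag{11}
$$

By dominated convergence, $r\mapsto D[r]$ is continuous from $L^2$ to $H^1$ on this class. Below we also use the standard De Giorgi, Calderón–Zygmund and Schauder estimates [28, Chapters 6, 8 and 9].

**Short time, $\varepsilon=0$.** By (2) and (4), Eq. (3) is equivalent to $\partial_\tau r+U[r]\cdot\nabla r=Q[r]$, where

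$$
U=\frac{\theta'(r)\,g(D)\,w\nabla D}{p},\qquad
Q=\frac{\theta(r)}{p}\big(g(D)S-g'(D)\,w|\nabla D|^2\big).
$$

Fix $\gamma\in(0,1)$, and consider functions $r$ that are bounded in $C^{1,\gamma}$ and bounded away from zero. On this set $D[r]$ is bounded in $C^{2,\gamma}$. Hence $U$ and $Q$ are bounded in $C^{1,\gamma}$, and by (11) they are Lipschitz in $r$ for the $L^2$ norm.

Iterate the linear equations

$$
\partial_\tau r_{n+1}+U[r_n]\cdot\nabla r_{n+1}=Q[r_n],\qquad r_{n+1}(0)=q/p .
$$

Integration along characteristics keeps all iterates in one such set for a short time. The differences $d_n=r_{n+1}-r_n$ satisfy

$$
\frac{\mathrm d}{\mathrm d\tau}\|d_n\|_{L^2}\le C\big(\|d_n\|_{L^2}+\|d_{n-1}\|_{L^2}\big).
$$

So the iterates converge in $L^2$, and by interpolation in $C^1$, to a solution. It continues as long as $r$ stays bounded in $C^{1,\gamma}$ and bounded away from zero.

In the remaining cases $g\equiv1$. By Theorem 3.3, every solution takes values in $I=[\min q/p,\max q/p]$.

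**All time, $\varepsilon=\beta_2=0$.** Here $U=\nabla D$ and $Q=r(a(D)-rb(D))/\beta_1$. The weight $w=\beta_1p$ is fixed and $S$ is bounded, so $D$ is bounded in $C^{1,\gamma}$. Equation (2) then shows that $\Delta D$ is bounded and that $\|\Delta D\|_{C^\gamma}\le CM$, where $M=3+\|\nabla r\|_\infty$.

We use the logarithmic potential estimate [29, Chapter 4]

$$
\|\nabla^2D\|_\infty\le C\,(1+\|\Delta D\|_\infty)\log\big(3+\|\Delta D\|_{C^\gamma}\big).
$$

It gives $\|\nabla U\|_\infty\le C\log M$. Also $\|\nabla Q\|_\infty\le CM$. Integration along characteristics yields

$$
M(\tau)\le M(0)+C\int_0^\tau M\log M .
$$

Thus $M$ is bounded on bounded time intervals. On such an interval, Schauder estimates bound $U$ in $C^{1,\gamma}$, and $\|Q\|_{C^{1,\gamma}}\le C(1+\|r\|_{C^{1,\gamma}})$. Grönwall's inequality bounds $r$ in $C^{1,\gamma}$, so the solution continues.

**All time, $\varepsilon=\beta_1=0$.** Now $U=0$, and $\partial_\tau r=(a(D)-rb(D))/\beta_2$ at each point. On bounded time intervals, this linear equation transfers any spatial Hölder bound on $D$ to $r$.

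De Giorgi's estimate bounds $D$ in $C^{\gamma'}$ for some $\gamma'>0$, and hence bounds $r$ in $C^{\gamma'}$. Schauder estimates then bound $D$, and hence $r$, in $C^{1,\gamma'}$. One more application bounds both in $C^{2,\gamma'}$, so the solution continues.

**All time, $\varepsilon>0$.** Fix $T$. Given $\tilde r\in L^2((0,T)\times\mathbb T^d)$, let $\hat r$ be its truncation to $I$. Solve the linear parabolic equation

$$
p\,\partial_\tau r-\varepsilon\operatorname{div}(p\nabla r)=-\operatorname{div}\big(p\,\hat r\,\nabla D[\hat r]\big),\qquad r(0)=q/p .
$$

The solution is bounded in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, uniformly in $\tilde r$. The map $\tilde r\mapsto r$ is continuous by (11), and it has relatively compact range in $L^2$ by the Aubin–Lions lemma. Schauder's fixed-point theorem gives $r=\tilde r$.

It remains to remove the truncation. Let $F(r)=\operatorname{dist}(r,I)^2$ and test with $F'(r)$. As in Lemma B.2,

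$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb E_pF(r)\le\int\Xi(r)\,S,\qquad \Xi'(r)=\theta(\hat r)F''(r)\ge0,
$$

where $S$ is formed from $\hat r$.

Each superlevel set of $r$ lies between $\{\hat r>\lambda\}$ and $\{\hat r\ge\lambda\}$ for some $\lambda\in I$. Lemma B.1, whose proof did not use the mass of $\nu$, shows that $S$ has nonpositive integral over each such set. Together with $\int S=0$, the layer-cake formula gives $\int\Xi(r)S\le0$.

Hence $\mathbb E_pF(r)$ stays zero, so $r=\hat r$ solves (3) on $[0,T]$. The argument needs only initial data with values in $I$, so it can be repeated on successive intervals. $\square$
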